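\documentclass{article}

\usepackage[vmargin=1.18in,hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[#1\ \middle|\ #2\right]}
\newcommand{\PPst}[2]{\Pr\left\{#1\ \middle|\ #2\right\}}
\newcommand{\FCR}{\textnormal{FCR}}
\newcommand{\FCP}{\textnormal{FCP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\title{Online Control of the False Coverage Rate by a Single Induction}
\author{Claude}
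\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The false coverage rate (FCR) measures how often, on average, the confidence intervals that an analyst chooses to report miss their targets. Weinstein and Ramdas proved that their LORD-CI procedures keep the FCR below a prescribed level at every time, provided that the observations are independent and the selection rules are monotone. Their proof replaces each observation in turn by an artificial one, reruns the procedure, and compares the two runs. We prove the same theorem with no second run. The statement that we establish is that the number of errors, minus the sum of the levels spent, has nonpositive expectation against every nonnegative, nonincreasing function of the selection decisions. Averaging over the last observation reduces this statement at time $T$ to the same statement at time $T-1$, so the proof consists of one conditional expectation. The guarantees for false localizations, false discoveries and false signs follow as before.
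\end{abstract}

\section{Introduction}\label{sec:intro}

A proportion of errors is harder to control than a count of errors, because its denominator is random. Picture a plant breeder who field-tests one new variety after another. Trial $i$ produces an independent estimate $X_i\sim N(\theta_i,1)$ of the gain in yield $\theta_i$. The breeder computes a confidence interval (CI) at level $1-\alpha_i$, and publishes it only if it excludes zero. If none of the varieties makes any difference, then everything that gets published is wrong. \citet{benjamini2005false} introduced the false coverage rate (FCR), the expected fraction of reported intervals that miss, to quantify this effect of selection.

\citet{weinstein2020online} gave a remedy for the online setting, called LORD-CI: choose the levels so that $\alpha_1+\dots+\alpha_T$ never exceeds $\alpha$ times the number of reports (or $\alpha$ itself, before the first report). Their main theorem says that the FCR is then at most $\alpha$ at every time $T$, as long as the selection rules are \emph{monotone}, meaning that an extra report in the past never prevents a report in the present. The difficulty is visible in the example. Publishing variety $i$ raises the later levels, which changes the later decisions, so an error at time $i$ is divided by a number that depends on $X_i$ through the whole future of the procedure.

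The established way around this difficulty is a leave-one-out argument. It was developed for the online false discovery rate (FDR) by \citet{javanmard2018online} and \citet{ramdas2017online}, adapted by \citet{ramdas2018saffron}, and carried over to intervals by \citet{weinstein2020online}. For testing, \citet{fisher2021online} gave another route, through positive dependence of $p$-values. Later work on intervals has largely addressed other procedures or settings. For example, \citet{xu2023online} remove both independence and monotonicity for a particular choice of levels and for intervals built from e-values, while \citet{bao2025cap} and \citet{sale2025online} study conformal prediction. For the theorem of Weinstein and Ramdas itself, their leave-one-out proof is the simplest that we know of.

\smallskip
Here we give a simpler proof, under the same hypotheses and with the same conclusion. We replace the reciprocal of the number of reports by an arbitrary nonnegative, nonincreasing weight, and use induction on $T$. Only the last observation is ever examined, and the last observation has no later decisions to influence.

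The ingredients have a history. General monotone denominators already appear in Lemma~1 of \citet{ramdas2017online}, which is proved by leaving one out. Averaging a monotone function over one coordinate at a time is the standard way to prove the correlation inequality of \citet{harris1960lower}. The fact that monotone transition rules preserve monotone functions is also classical \citep{daley1968stochastically}, and is closely related to the association of variables that are conditionally increasing in sequence \citep{barlow1975statistical}. Our contribution is the observation that the weighted error inequality, once summed over time, serves as its own induction hypothesis. We have not seen this argument used for online error rates. It invokes none of the results just cited.

\smallskip
Section~\ref{sec:setup} fixes the model and the assumptions, and Section~\ref{sec:loo} recalls the existing proof for comparison. The new proof is in Section~\ref{sec:induction}, which can be read directly after Section~\ref{sec:setup}. Section~\ref{sec:localization} derives the consequences for testing and sign classification, and Section~\ref{sec:discussion} concludes. Appendix~\ref{sec:extensions} records what else the same induction gives.

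\section{Problem Setup}\label{sec:setup}

We work in the model of \citet{weinstein2020online}. The parameters $\theta_1,\theta_2,\dots$ are fixed, the observations $X_1,X_2,\dots$ are independent, and both take values in arbitrary spaces. The indicator $S_i\in\{0,1\}$ records whether a confidence set for $\theta_i$ is reported. We call $S^i:=(S_1,\dots,S_i)$ the \emph{history}, with $S^0$ the empty vector, and we write
\[
\cF^i:=\sigma(S_1,\dots,S_i),\qquad \cG^i:=\sigma(X_1,\dots,X_i).
\]
The rules in force at time $i$ are \emph{predictable}, that is, they are determined by $S^{i-1}$. Displaying this dependence, round $i$ has three steps:
\begin{enumerate}
\item A level $\alpha_i=\alpha_i(S^{i-1})\in[0,1]$ is set.
\item The observation $X_i$ arrives, and the decision $S_i=\cS_i(S^{i-1},X_i)$ is made.
\item If $S_i=1$, the set $I_i=\cI_i(S^{i-1},X_i,\alpha_i)$ is reported.
\end{enumerate}
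The maps $\alpha_i(\cdot)$, $\cS_i$ and $\cI_i$ are deterministic, and selection and coverage are measurable events. We call $I_i$ an interval whatever its shape. The intervals are \emph{marginal} CIs:
\begin{equation}\label{eq:marginal}
\PPst{\theta_i\notin \cI_i(S^{i-1},X_i,a)}{\cF^{i-1}}\le a\qquad\text{for all } a\in[0,1].
\end{equation}

\subsection{Error metrics}

Let $V_i:=S_i\one{\theta_i\notin I_i}$ indicate an erroneous report. The false coverage proportion and rate at time $T$ are
\[
\FCP(T):=\frac{\sum_{i\le T}V_i}{1\vee\sum_{i\le T}S_i},\qquad \FCR(T):=\EE{\FCP(T)}.
\]
Once the history $S^{i-1}$ is fixed, so is $\alpha_i$, and coverage of $\theta_i$ depends on $X_i$ alone. Since $X_i$ is independent of $\cG^{i-1}$, the probability of a miss is the same given $\cG^{i-1}$ as given $\cF^{i-1}$. Hence \eqref{eq:marginal} gives
\begin{equation}\label{eq:valid}
\EEst{V_i}{\cG^{i-1}}\le\alpha_i,
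\end{equation}
which is all that we use about the intervals.

\subsection{Main objective}

Fix a target level $\alpha\in(0,1)$. Binary vectors are ordered coordinatewise by $\preceq$, and the words ``nondecreasing'' and ``nonincreasing'' refer to this order. Both of the following definitions are due to \citet{weinstein2020online}.

\begin{definition}[LORD-CI procedure]
A protocol of the above form is a \emph{LORD-CI procedure} if its levels satisfy
\begin{equation}\label{eq:budget}
\sum_{i\le T}\alpha_i\le\alpha\Bigl(1\vee\sum_{i\le T}S_i\Bigr)\qquad\text{for all }T\in\N.
\end{equation}
\end{definition}

\begin{definition}[Monotone selection rule]
The rule $\cS_i$ is \emph{monotone} if\footnote{Nothing changes if \eqref{eq:monotone} is required only of histories that can occur. The maximum of $\cS_i(u,x)$ over such histories $u\preceq s$, taken to be zero if there are none, is a monotone rule defined for all $s$ that makes the same decisions.}
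\begin{equation}\label{eq:monotone}
\cS_i(s,x)\le\cS_i(s',x)\qquad\text{for all } x \text{ and all } s\preceq s'.
\end{equation}
\end{definition}

Our goal is to show that \eqref{eq:budget} and \eqref{eq:monotone} imply $\FCR(T)\le\alpha$ for every $T$. The levels need not be monotone in the history, the intervals need not be nested, and no relation is assumed between selection and coverage.

\section{A proof based on leaving one out}\label{sec:loo}

We outline the existing argument only to make clear what is saved. It bounds the contribution of each index $i\le T$ separately, by showing that
\begin{equation}\label{eq:termwise}
\EE{\frac{V_i}{1\vee\sum_{j\le T}S_j}}\le\EE{\frac{\alpha_i}{1\vee\sum_{j\le T}S_j}}.
\end{equation}
This is Lemma~1 of \citet{weinstein2020online}, and its proof has four parts.
\begin{enumerate}
\item \textbf{Construction.} Choose predictably a value $X^*$ that would be selected at time $i$, setting aside the case in which there is none. Rerun the procedure with $X^*$ in place of $X_i$, obtaining decisions $\widetilde S_1,\dots,\widetilde S_T$.
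\item \textbf{Agreement.} Show that on $\{S_i=1\}$ the two runs coincide up to time $T$, so that the denominator on the left of \eqref{eq:termwise} can be exchanged for the artificial one.
\item \textbf{Decoupling.} Condition on the artificial run, both before and after time $i$, and use its independence from $X_i$ to apply \eqref{eq:marginal}.
\item \textbf{Domination.} Show that $\widetilde S_j\ge S_j$ for all $j\le T$, so that the true denominator can be restored.
\end{enumerate}
There are thus $T$ auxiliary runs, and the second and fourth parts are each an induction along such a run. One can shorten the first part by forcing the decision at time $i$ instead of the observation, but the auxiliary runs and the other three parts remain.

The argument of \citet{fisher2021online} for testing rests on a negative correlation between a false rejection and the reciprocal of the number of rejections. It uses the ordering of $p$-values, under which an error is a lower-tail event, and no such ordering is given here. It also requires the final number of rejections to be monotone in the vector of $p$-values, which is again a comparison between complete runs.

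\section{Averaging out the last observation: the inductive proof}\label{sec:induction}

\subsection{FCR control for monotone selection rules}

Define the excess of errors over levels spent,
\[
D_T:=\sum_{i\le T}(V_i-\alpha_i),\qquad D_0:=0.
\]
The following result is Theorem~4 in the arXiv version of \citet{weinstein2020online}.

\begin{theorem}\label{thm:main}
If the selection rules are monotone, then every LORD-CI procedure has $\FCR(T)\le\alpha$ for all $T\in\N$.
\end{theorem}

\begin{proof}
The function $w(s):=1/(1\vee\sum_{i\le T}s_i)$ is nonnegative and nonincreasing on $\{0,1\}^T$. By \eqref{eq:budget},
\[
\FCP(T)=w(S^T)\sum_{i\le T}\alpha_i+w(S^T)D_T\le\alpha+w(S^T)D_T,
\]
and the last term has nonpositive expectation by Lemma~\ref{lem:weight} below.
\end{proof}

\begin{lemma}\label{lem:weight}
If the selection rules are monotone, then for every $T\ge0$ and every nonincreasing $w:\{0,1\}^T\to[0,\infty)$,
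\[
\EE{w(S^T)D_T}\le0.
\]
\end{lemma}

The idea is that an error in the last round requires a selection, so it receives the smaller of the two possible weights, whereas the level $\alpha_T$ is spent in either case and receives their average.

\begin{proof}
We use induction on $T$, starting from $D_0=0$. Given $T\ge1$ and $w$, define
\[
\bar w(s):=\EE{w\bigl(s,\cS_T(s,X_T)\bigr)},\qquad s\in\{0,1\}^{T-1}.
\]
Then $\bar w(s)\ge w(s,1)\ge0$. Moreover, $\bar w$ is nonincreasing, because by \eqref{eq:monotone} the integrand is nonincreasing in $s$ for each value of $X_T$. Now
\begin{equation}\label{eq:step}
\begin{aligned}
\EEst{w(S^T)D_T}{\cG^{T-1}}
&\stackrel{(a)}{=}\bar w(S^{T-1})\,(D_{T-1}-\alpha_T)+w(S^{T-1},1)\,\EEst{V_T}{\cG^{T-1}}\\
&\stackrel{(b)}{\le}\bar w(S^{T-1})\,D_{T-1}.
\end{aligned}
\end{equation}
In $(a)$ we used that $S^{T-1}$ and $D_{T-1}-\alpha_T$ are $\cG^{T-1}$-measurable, that $X_T$ is independent of $\cG^{T-1}$, and that $V_T=0$ unless $S_T=1$. In $(b)$ we used \eqref{eq:valid} and $0\le w(s,1)\le\bar w(s)$. Take expectations, and apply the induction hypothesis to $\bar w$.
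\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. All the random variables in it are bounded, and the sign of $D_{T-1}$ plays no role because $(a)$ is an equality. Histories after which selection is impossible need no separate treatment.

\subsection{The role of monotonicity}

Condition \eqref{eq:monotone} was used once, to see that $\bar w$ is nonincreasing. If $w\equiv1$, then $\bar w\equiv1$ for any selection rules, and the induction gives $\EE{D_T}\le0$. Together with \eqref{eq:budget}, this yields
\[
\mathbb{E}\Bigl[\sum_{i\le T}V_i\Bigr]\le\alpha\,\mathbb{E}\Bigl[1\vee\sum_{i\le T}S_i\Bigr].
\]
This is the guarantee of \citet{weinstein2020online} for the modified FCR under arbitrary predictable selection, with the denominator truncated at one as in \eqref{eq:budget}.

For the FCR itself, monotonicity cannot simply be deleted. Let $\theta_i=0$ and $X_i\sim N(0,1)$, and use the usual symmetric intervals, with $I_i=\R$ when $\alpha_i=0$. Set $\alpha_1=\alpha$ and $\alpha_4=\alpha S_2S_3$, and let all other levels be zero, so that \eqref{eq:budget} holds for every history. Select according to
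\[
S_1=\one{0\notin I_1},\qquad S_2=S_3=1-S_1,\qquad S_4=\one{0\notin I_4}.
\]
With probability $\alpha$, only the first interval is reported, and it misses. Otherwise two covering intervals are reported, followed with probability $\alpha$ by one that misses. Hence $\FCR(4)=\alpha+\alpha(1-\alpha)/3>\alpha$.

\section{Selections driven by the candidate CIs}\label{sec:localization}

The applications in \citet{weinstein2020online} follow from Theorem~\ref{thm:main} by their own reduction, which we include for completeness. For each $i$, fix disjoint sets of parameter values $K_{i1},\dots,K_{iL_i}$. Select $\theta_i$ when $I_i\subseteq K_{il}$ for some $l$, and in that case assert that $\theta_i\in K_{il}$ for the first such $l$. The \emph{false localization rate} at time $T$ is the expected fraction of the assertions made so far that are false, with $0/0=0$.

\begin{corollary}
Suppose that the levels satisfy \eqref{eq:budget} and are nondecreasing in the history. Suppose also that the marginal CI rules $\cI_i(x,a)$ do not depend on the history, and that $\cI_i(x,a')\subseteq\cI_i(x,a)$ for $a\le a'$. Then the false localization rate is at most $\alpha$ at every time $T$.
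\end{corollary}

\begin{proof}
Enlarging the history can only raise $\alpha_i$, hence can only shrink $I_i$, and so preserves any inclusion $I_i\subseteq K_{il}$. The selection rules are therefore monotone. A false assertion at time $i$ forces $V_i=1$, so Theorem~\ref{thm:main} gives the bound.
\end{proof}

Taking a single set $K_{i1}$, the complement of a null hypothesis, gives online FDR control. Taking the two sets $(-\infty,0]$ and $(0,\infty)$ gives online control of the false sign rate.

\section{Discussion}\label{sec:discussion}

The leave-one-out proof keeps the denominator fixed as a function and modifies the run, so it must follow the effect of each modification up to time $T$. The inductive proof keeps the run fixed and lets the weight change. Of the four parts listed in Section~\ref{sec:loo}, the construction disappears, and decoupling becomes ordinary conditioning on the past. Agreement and domination, which were two inductions along each auxiliary run, give way to facts about a single round that are immediate from the definitions: an error requires a selection, and an average of nonincreasing functions is nonincreasing. It is essential to allow general weights, since $\bar w$ is typically not the reciprocal of a count even when $w$ is.

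\smallskip
The procedure is unchanged, and so are its power and the lengths of its intervals. As in the original theorem, the guarantee is for each fixed $T$. Although \eqref{eq:step} resembles a supermartingale inequality, the weights that it generates depend on the horizon, and we make no claim about arbitrary stopping times.

\begin{thebibliography}{99}

\bibitem[Bao et~al.(2025)]{bao2025cap}
Bao, Y., Huo, Y., Ren, H. and Zou, C. (2025). CAP: A general algorithm for online selective conformal prediction with FCR control. \emph{Journal of Machine Learning Research} 26, 1--74.

\bibitem[Barlow and Proschan(1975)]{barlow1975statistical}
Barlow, R.~E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

\bibitem[Benjamini and Yekutieli(2005)]{benjamini2005false}
Benjamini, Y. and Yekutieli, D. (2005). False discovery rate--adjusted multiple confidence intervals for selected parameters. \emph{Journal of the American Statistical Association} 100, 71--81.

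\bibitem[Daley(1968)]{daley1968stochastically}
Daley, D.~J. (1968). Stochastically monotone Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 10, 305--317.

\bibitem[Fisher(2021)]{fisher2021online}
Fisher, A. (2021). Online false discovery rate control for LORD \& SAFFRON under positive, local dependence. arXiv:2110.08161.

\bibitem[Harris(1960)]{harris1960lower}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

\bibitem[Javanmard and Montanari(2018)]{javanmard2018online}
Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. \emph{Annals of Statistics} 46, 526--554.

\bibitem[Ramdas et~al.(2017)]{ramdas2017online}
Ramdas, A., Yang, F., Wainwright, M.~J. and Jordan, M.~I. (2017). Online control of the false discovery rate with decaying memory. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1710.00499.

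\bibitem[Ramdas et~al.(2018)]{ramdas2018saffron}
Ramdas, A., Zrnic, T., Wainwright, M.~J. and Jordan, M.~I. (2018). SAFFRON: an adaptive algorithm for online control of the false discovery rate. \emph{Proceedings of the 35th International Conference on Machine Learning}. arXiv:1802.09098.

\bibitem[Sale and Ramdas(2025)]{sale2025online}
Sale, Y. and Ramdas, A. (2025). Online selective conformal prediction: Errors and solutions. arXiv:2503.16809.

\bibitem[Weinstein and Ramdas(2020)]{weinstein2020online}
Weinstein, A. and Ramdas, A. (2020). Online control of the false coverage rate and false sign rate. \emph{Proceedings of the 37th International Conference on Machine Learning}, PMLR 119, 10193--10202. Result numbers refer to arXiv:1905.01059 (May 2019).

\bibitem[Xu and Ramdas(2023)]{xu2023online}
Xu, Z. and Ramdas, A. (2023). Online multiple testing with e-values. arXiv:2311.06412.

\end{thebibliography}

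\appendix

\section{Extensions}\label{sec:extensions}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Monotone selection probabilities}

The induction sees the selection rules only through the probability of a selection. It therefore applies in the following setting, where no independence is assumed and the levels and intervals may depend on all past data.

\begin{theorem}\label{thm:general}
Let $(\cG^i)_{i\ge0}$ be any filtration. Let $S_i\in\{0,1\}$ and $0\le V_i\le S_i$ be $\cG^i$-measurable, let $\alpha_i\in[0,1]$ be $\cG^{i-1}$-measurable, and assume \eqref{eq:valid}. Suppose that
\[
\PPst{S_i=1}{\cG^{i-1}}=p_i(S^{i-1})
\]
for deterministic nondecreasing functions $p_i:\{0,1\}^{i-1}\to[0,1]$. Then the conclusion of Lemma~\ref{lem:weight} holds. In particular, \eqref{eq:budget} implies $\FCR(T)\le\alpha$ for all $T\in\N$.
\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lem:weight}, take $\bar w(s):=\EE{w(s,\one{U\le p_T(s)})}$ with $U$ uniform on $[0,1]$. This function is nonincreasing, is at least $w(s,1)$, and satisfies $\EEst{w(S^T)}{\cG^{T-1}}=\bar w(S^{T-1})$. Hence \eqref{eq:step} and the induction hold as written, and so does the proof of Theorem~\ref{thm:main}.
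\end{proof}

\subsection{Recovering the termwise inequality}

Summing over time loses no information. Fix $i\le T$ and an event $A\in\cG^{i-1}$. The hypotheses of Theorem~\ref{thm:general} are preserved if we keep the decisions $S_j$, multiply $V_i$ and $\alpha_i$ by the indicator of $A$, and replace $V_j$ and $\alpha_j$ by zero for $j\ne i$. Since $A$ is arbitrary, every nonnegative, nonincreasing $w$ satisfies
\[
\EEst{w(S^T)V_i}{\cG^{i-1}}\le\alpha_i\,\EEst{w(S^T)}{\cG^{i-1}}.
\]
The model of Section~\ref{sec:setup} with monotone rules is the case $p_j(s)=\EE{\cS_j(s,X_j)}$. Taking $w(s)=1/(1\vee\sum_j s_j)$ and then expectations gives \eqref{eq:termwise}, so the key lemma of the original proof also follows from the induction.

\end{document}
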